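# A Short Proof of Linear Speedup for Stochastic Push-Pull over Static Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that stochastic Push-Pull achieves linear speedup. We assume fixed primitive mixing matrices, a common starting point, $L$-smooth local functions whose average is bounded below, and unbiased gradient noise of variance at most $\sigma^2$, independent across the $n$ nodes. For initial gap $\Delta$, a suitable stepsize and all large $T$, the mean squared gradient over $T$ iterations is at most $(2L\Delta+\sigma^2)/\sqrt{nT}+O(1/T)$. The proof applies the ordinary SGD descent inequality at one explicit point, bounds every error through the size of the tracker, and ends with one scalar linear inequality.

## 1 Introduction

Consider $n$ nodes that minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$, where node $i$ sees only stochastic gradients of $f_i$. The Push-Pull method [6, 7] uses a row-stochastic matrix $A$ and a column-stochastic matrix $B$:

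$$
\mathbf x^{(t+1)}=A\mathbf x^{(t)}-\alpha\mathbf y^{(t)},\qquad
\mathbf y^{(t+1)}=B\mathbf y^{(t)}+\mathbf g^{(t+1)}-\mathbf g^{(t)},\qquad \mathbf y^{(0)}=\mathbf g^{(0)}. \tag{1}
$$

The rows of $\mathbf x,\mathbf y,\mathbf g\in\mathbb R^{n\times d}$ are the local models, trackers and stochastic gradients. Linear speedup means that the leading term of the rate has order $1/\sqrt{nT}$, with a constant that does not depend on the network.

### 1.1 Earlier analyses

The obstacle is that the weighted average of the models does not follow SGD. Each step contains an extra noise term whose variance depends on the network.

The manuscript [1], whose Theorem 4 is reproved here, handles this in two passes. It first proves a one-step bound with a non-vanishing noise term, and then inserts that bound into a descent analysis over blocks of $m$ steps. Liang, Luo and Yuan [2] present a version of this multi-step analysis. You and Pu [3] also establish linear speedup. Their text was not available to us, and [5] describes it as a multi-step argument too.

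The closest work, and the simplest earlier proof we know, is by Wang, He, Alghunaim and Yuan [4]. It covers periodic networks, which we do not. On a static network it becomes a one-step argument with an $O(1/T)$ remainder. It splits the tracker residual into two auxiliary recursions, one driven by true gradients and one by noise, and corrects the iterate through a Poisson identity. It then estimates the increments of the first part and the variance of the second, together with accumulated consensus errors and model movements.

### 1.2 Main result and idea

Under Assumptions 1–3 below, Theorem 1 bounds the quantity studied in [1] by the centralized mini-batch SGD bound plus an explicit remainder. It covers the stepsizes and block lengths used in [1] and implies the inequality of Theorem 4 there, after adding a term for the initial local gradients. That term is missing in [1], and Section 4.3 shows that some such term is necessary.

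We use the Poisson identity of [4], but apply it to $B\mathbf y-\mathbf e$, where $\mathbf e$ is the latest noise. This simplifies the proof in three ways.

- **The tracker is not split.** The corrected point has a closed form. Its step differs from an averaged stochastic gradient step by a fixed matrix times one difference of true gradients.
- **The tracker only has to be bounded.** No part of it must be shown to be small, and no variance of filtered noise is computed.
- **There is one unknown.** All errors are controlled by a single number $\varepsilon$, which satisfies a linear inequality in itself.

The general tools are not new. Corrected iterates appear in [8, 9], Poisson equations are classical in stochastic approximation [10], and closing a loop of trajectory norms is the small-gain method of [11]. The descent computation is that of [12].

## 2 Notations and Assumptions

Let $J=\frac1n\mathbb 1_n\mathbb 1_n^\top$, and let $\|\cdot\|_2$ be the spectral norm. For $\mathbf u\in\mathbb R^{n\times d}$, put $\|\mathbf u\|^2=\frac1n\|\mathbf u\|_F^2$. We identify a vector in $\mathbb R^d$ with the matrix having that vector in every row, which preserves norms. Thus $\bar u=J\mathbf u$ is the average of the rows.

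The matrix $\mathbf h^{(t)}$ has rows $\nabla f_i(x_i^{(t)})$, and $\mathbf e^{(t)}=\mathbf g^{(t)}-\mathbf h^{(t)}$ is the noise. The average $\bar h^{(t)}$ is written $\overline{\nabla f}^{(t)}$ in [1]. We write $\mathbb E_t$ for expectation given the samples drawn before iteration $t$.

**Assumption 1 (Network).** The matrix $A$ is row-stochastic and $B$ is column-stochastic, with $A^k\to A_\infty=\mathbb 1_n\pi_A^\top$, $B^k\to B_\infty=\pi_B\mathbb 1_n^\top$ and $c:=n\pi_A^\top\pi_B>0$.

By the Perron–Frobenius theorem, this holds whenever $A$ and $B$ are primitive, for example on strongly connected digraphs with a self-loop.

**Assumption 2 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz. All nodes start at the same deterministic point $x^{(0)}$, and $\Delta:=f(x^{(0)})-\inf f<\infty$.

**Assumption 3 (Noise).** For all $i$ and $t$,
$$\mathbb E_t e_i^{(t)}=0,\qquad \mathbb E_t\|e_i^{(t)}\|^2\le\sigma^2,\qquad \mathbb E_t\|\bar e^{(t)}\|^2\le\sigma^2/n.$$

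The third condition follows from the first two if the nodes sample independently.

**Constants.** For $S\in\{A,B\}$, define

$$
\tau_S=\|S_\infty\|_2+\sum_{k\ge0}\|S^k-S_\infty\|_2,\qquad \kappa=1+\frac{\|A_\infty\|_2}{c},\qquad \Lambda=\kappa\,\tau_A\tau_B^2 .
$$

The series converges because $S^k-S_\infty=(S-S_\infty)^k$ for $k\ge1$, and matrix powers that tend to zero do so geometrically. We have $\tau_S\ge1$. Since $A_\infty B_\infty=cJ$, we also have $c\le\tau_A\tau_B\le\Lambda$. For a horizon $T\ge1$, set

$$
w^{(t)}=A_\infty\mathbf x^{(t)},\qquad G=\|\mathbf h^{(0)}\|,\qquad \gamma=c\alpha,\qquad R=\frac{2\Delta}{\gamma T}+\frac{\gamma L\sigma^2}{n}.
$$

Here $R$ is the usual bound for centralized SGD with batch size $n$ and stepsize $\gamma$.

**Sequences.** All sequences are zero at negative times. We write

$$
Du^{(t)}=u^{(t)}-u^{(t-1)},\qquad \|u\|_T=\Big(\frac1T\sum_{t=0}^{T-1}\mathbb E\|u^{(t)}\|^2\Big)^{1/2}.
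$$

The seminorm $\|\cdot\|_T$ does not increase when a sequence is delayed, so $\|Du\|_T\le2\|u\|_T$. Also, $\|\bar e\|_T\le\|\mathbf e\|_T\le\sigma$. Since the gradients grow at most linearly, induction on (1) shows that all second moments below are finite.

## 3 Analysis: Basic

### 3.1 Rolling Sum Lemma

The first bound below is Young's convolution inequality, which [1] also uses.

**Lemma 1.** Let $S\in\{A,B\}$ and $\mathbf v^{(t)}=S\mathbf v^{(t-1)}+\mathbf u^{(t)}$ for $t\ge0$. Then
$$\|(I-S_\infty)\mathbf v\|_T\le\tau_S\|\mathbf u\|_T,\qquad \|D\mathbf v\|_T\le2\tau_S\|\mathbf u\|_T.$$

*Proof.* Unrolling gives $(I-S_\infty)\mathbf v^{(t)}=\sum_{k\ge0}(S^k-S_\infty)\mathbf u^{(t-k)}$. By the triangle inequality, this sequence has seminorm at most $(\tau_S-\|S_\infty\|_2)\|\mathbf u\|_T$. The second bound then follows from $D\mathbf v=S_\infty\mathbf u+D(I-S_\infty)\mathbf v$. ∎

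### 3.2 Basic Transformation

Let $P=A_\infty\sum_{k\ge0}(B^k-B_\infty)$. Its rows are equal, and both $\|P\|_2$ and $\|PB\|_2$ are at most $\|A_\infty\|_2\tau_B$. Define a corrected point and a direction by

$$
z^{(t)}=w^{(t)}-\alpha P\big(B\mathbf y^{(t-1)}-\mathbf e^{(t-1)}\big),\qquad \phi^{(t)}=\bar h^{(t)}+\frac1cP\,D\mathbf h^{(t)}. \tag{2}
$$

Both are determined by the samples drawn before iteration $t$, and $z^{(0)}=x^{(0)}$.

**Lemma 2.** For all $t\ge0$, we have $\bar y^{(t)}=\bar g^{(t)}$ and
$$z^{(t+1)}=z^{(t)}-\gamma\big(\phi^{(t)}+\bar e^{(t)}\big).$$

*Proof.* The first claim follows from (1) and $JB=J$. Telescoping the series for $P$ gives the Poisson identity $P(I-B)=A_\infty-cJ$. Hence

$$
w^{(t+1)}-w^{(t)}=-\alpha A_\infty\mathbf y^{(t)}=-\gamma\bar g^{(t)}-\alpha P\big(\mathbf y^{(t)}-B\mathbf y^{(t)}\big).
$$

Adding the increment of the correction in (2) gives

$$
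z^{(t+1)}-z^{(t)}=-\gamma\bar g^{(t)}-\alpha P\big(\mathbf y^{(t)}-B\mathbf y^{(t-1)}-D\mathbf e^{(t)}\big).
$$

By (1), the last bracket equals $D\mathbf g^{(t)}-D\mathbf e^{(t)}=D\mathbf h^{(t)}$. ∎

### 3.3 Consensus Lemma

The one unknown of the proof is

$$
\varepsilon=\kappa\tau_B\,\delta,\qquad\text{where}\quad \delta=\frac G{\sqrt T}+2\alpha L\tau_A\big(\|\mathbf y\|_T+\sigma\big). \tag{3}
$$

**Lemma 3.** We have $\|D\mathbf h\|_T\le\delta\le\varepsilon$. Any two of the four sequences $\nabla f(z)$, $\nabla f(w)$, $\bar h$, $\phi$ are within distance $\varepsilon$ in $\|\cdot\|_T$.

*Proof.* Apply Lemma 1 with $S=A$, $\mathbf v^{(t)}=\mathbf x^{(t)}-\mathbf x^{(0)}$ and $\mathbf u^{(t)}=-\alpha\mathbf y^{(t-1)}$. It gives
$$\|\mathbf x-w\|_T\le\alpha\tau_A\|\mathbf y\|_T,\qquad \|D\mathbf v\|_T\le2\alpha\tau_A\|\mathbf y\|_T.$$
Since $\|D\mathbf h^{(0)}\|=G$ and $\|D\mathbf h^{(t)}\|\le L\|D\mathbf v^{(t)}\|$ for $t\ge1$, we get $\|D\mathbf h\|_T\le\delta$. Smoothness and (2) now give

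$$
\begin{aligned}
\|\nabla f(z)-\nabla f(w)\|_T&\le\alpha L\|A_\infty\|_2\tau_B\big(\|\mathbf y\|_T+\sigma\big)\le\tau_B\delta/2,\\
\|\nabla f(w)-\bar h\|_T&\le L\|\mathbf x-w\|_T\le\tau_B\delta/2,\\
\|\bar h-\phi\|_T&\le\|A_\infty\|_2\,\tau_B\delta/c .
\end{aligned}
$$

The three right-hand sides add up to $\varepsilon$. ∎

### 3.4 Descent Lemma

**Lemma 4.** If $\gamma L\le2/9$, then each of the four sequences in Lemma 3 has seminorm at most $\frac34\sqrt R+\frac74\varepsilon$.

*Proof.* By Lemma 2, smoothness and Assumption 3,

$$
\mathbb E_tf(z^{(t+1)})\le f(z^{(t)})-\gamma\langle\nabla f(z^{(t)}),\phi^{(t)}\rangle+\frac{\gamma^2L}2\Big(\|\phi^{(t)}\|^2+\frac{\sigma^2}n\Big).
$$

Use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, take expectations and sum over $0\le t<T$. This yields

$$
\|\nabla f(z)\|_T^2+(1-\gamma L)\|\phi\|_T^2\le R+\|\nabla f(z)-\phi\|_T^2\le R+\varepsilon^2 .
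$$

Since $2-\gamma L\ge16/9$, the smaller of $\|\nabla f(z)\|_T$ and $\|\phi\|_T$ is at most $\frac34(\sqrt R+\varepsilon)$. By Lemma 3, the other three seminorms exceed it by at most $\varepsilon$. ∎

## 4 Convergence Analysis and Linear Speedup

### 4.1 Substitution

**Lemma 5.** If $\alpha\le1/(12\Lambda L)$, then
$$\varepsilon^2\le276\,\Lambda^2\Big(\frac{G^2}T+\alpha^2L^2(\sigma^2+R)\Big).$$

*Proof.* Lemma 4 applies because $\gamma L\le\alpha\Lambda L\le1/12$. Use $B_\infty\mathbf y=B_\infty\bar g$ and Lemma 1 with $S=B$ and $\mathbf u=D\mathbf g$, followed by Lemmas 3 and 4:

$$
\begin{aligned}
\|\mathbf y\|_T+\sigma&\le\tau_B\big(\|\bar g\|_T+\|D\mathbf g\|_T+\sigma\big)\\
&\le\tau_B\big(\|\bar h\|_T+\|D\mathbf h\|_T+4\sigma\big)\le\tau_B\big(\sqrt R+3\varepsilon+4\sigma\big).
\end{aligned}
$$

Substituting this into (3) gives

$$
\varepsilon\le\frac{\Lambda G}{\sqrt T}+2\alpha L\Lambda\big(\sqrt R+3\varepsilon+4\sigma\big).
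$$

The coefficient of $\varepsilon$ on the right is at most $1/2$. Hence $\varepsilon\le\Lambda\big(2G/\sqrt T+4\alpha L\sqrt R+16\alpha L\sigma\big)$. Cauchy–Schwarz gives the claim, since $2^2+4^2+16^2=276$. ∎

### 4.2 Main Theorem

Lemmas 4 and 5 already give linear speedup for the average over all iterations. Theorem 4 of [1] averages only over every $m$-th iteration, so we state the result in that form. The ordinary average is the case $m=1$.

**Theorem 1.** Suppose Assumptions 1–3 hold. Let $m\ge1$ and $K\ge0$ be integers, let $T=m(K+1)$, and let

$$
0<\alpha\le\min\Big\{\frac1{12\Lambda L},\ \frac1{128\,cmL}\Big\}.
$$

Then, for both $q^{(k)}=\bar h^{(k)}$ and $q^{(k)}=\nabla f(w^{(k)})$,

$$
\frac1{K+1}\sum_{k=0,m,\dots,mK}\mathbb E\|q^{(k)}\|^2\le\frac{2\Delta}{c\alpha T}+\frac{c\alpha L\sigma^2}n+10^4m\Lambda^2\Big(\frac{G^2}T+\alpha^2L^2(\sigma^2+R)\Big). \tag{4}
$$

*Proof.* For a sequence $u$, let $\hat u^{(t)}=u^{(m\lfloor t/m\rfloor)}$. Then $\|\hat u\|_T\le\sqrt m\,\|u\|_T$, and the left side of (4) equals $\|\hat q\|_T^2$.

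By Lemma 2, $\hat z^{(t)}-z^{(t)}$ is $\gamma$ times a sum of terms $\phi^{(t-j)}+\bar e^{(t-j)}$ with distinct $j\in\{1,\dots,m-1\}$. The noise terms are orthogonal martingale differences, so

$$
L\|\hat z-z\|_T\le\gamma Lm\|\phi\|_T+\gamma L\sigma\sqrt{m/n}\le\tfrac1{128}\|\phi\|_T+\sqrt{R/128}.
$$

With Lemmas 3 and 4, this gives

$$
\begin{aligned}
\|\hat q\|_T&\le\|\hat q-\nabla f(\hat z)\|_T+L\|\hat z-z\|_T+\|\nabla f(z)\|_T\\
&\le\sqrt m\,\varepsilon+\sqrt{R/128}+\tfrac{129}{128}\big(\tfrac34\sqrt R+\tfrac74\varepsilon\big)\le0.85\sqrt R+3\sqrt m\,\varepsilon .
\end{aligned}
$$

From $(a+b)^2\le\frac43a^2+4b^2$ we get $\|\hat q\|_T^2\le R+36m\varepsilon^2$. Lemma 5 finishes the proof, since $36\cdot276<10^4$. ∎

**Corollary 1 (Linear speedup).** Suppose Assumptions 1–3 hold, and let $q$ be as in Theorem 1. There is a constant $C$, depending only on $A$ and $B$, for which the following hold.

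**(a)** If $T=m(K+1)\ge n\max\{12\Lambda/c,\,128m\}^2$ and $\alpha=\sqrt{n/T}/(cL)$, then

$$
\frac1{K+1}\sum_{k=0,m,\dots,mK}\mathbb E\|q^{(k)}\|^2\le\frac{2L\Delta+\sigma^2}{\sqrt{nT}}+\frac{Cm\,(L\Delta+\sigma^2+G^2)}T .
$$

**(b)** If $\Delta>0$, $T\ge1$ and $\alpha=\min\big\{\sqrt{2n\Delta/(c^2L\sigma^2T)},\ 1/(128\Lambda L)\big\}$, where the first entry is $+\infty$ when $\sigma=0$, then

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|q^{(t)}\|^2\le2\sigma\sqrt{\frac{2L\Delta}{nT}}+\frac{C\,(L\Delta+G^2)}T .
$$

*Proof.* Both stepsizes satisfy the condition of Theorem 1. For (b), take $m=1$ and use $c\le\Lambda$. Since $\gamma L\le1$,

$$
\alpha^2L^2(\sigma^2+R)\le2\alpha^2L^2\sigma^2+\frac{2\alpha L^2\Delta}{cT}. \tag{5}
$$

In (a), $R=(2L\Delta+\sigma^2)/\sqrt{nT}$ and $\alpha^2L^2\sigma^2=n\sigma^2/(c^2T)$. In (b), $R\le2\sigma\sqrt{2L\Delta/(nT)}+256\Lambda L\Delta/(cT)$ and $\alpha^2L^2\sigma^2\le2nL\Delta/(c^2T)$. Insert these estimates and $\alpha L\le1$ into (5) and (4). ∎

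For $m$ of order $T^{1/4}$, part (a) gives the rate in Theorem 4 of [1], with remainder $O(T^{-3/4})$ and the factor $L$ made explicit. For $m=1$ the remainder is $O(1/T)$. Part (b) gives the asymptotic rate in Theorem 5 of [2], with leading constant $2\sqrt2$ in place of $44$ and without lower bounds on the individual $f_i$.

### 4.3 Comparison with the explicit bound of [1]

This subsection is not needed for the proof. It checks that Theorem 1 also recovers the non-asymptotic inequality in Theorem 4 of [1]. We take $n\ge2$, and read the misprint $\nabla f(w^{(0)})-\nabla f(w^{(*)})$ there as $\Delta$.

**Constants.** In [1], $s_S$ is an upper bound for $\sum_k\|S^k-S_\infty\|_2$, and $M_B=\max_k\|B^k-B_\infty\|_2$. Put $N=\|A_\infty\|_2M_Bs_As_B^2/c$.

A projection $Q\ne0,I$ satisfies $\|Q\|_2=\|I-Q\|_2$ [13]. Hence $\tau_S\le2s_S$ and $c\le\|A_\infty\|_2M_B$, and so $\Lambda\le16N$. Keeping one monomial in each of the constants $\tilde D_2$ and $I_1$ of [1], and using $\|A_\infty\|_2^2=n\|\pi_A\|^2$, we find

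$$
\tilde D_2\ge24000\cdot240\,N^2,\qquad I_1\ge20000\cdot120\cdot\tfrac92\,LN^2\big(\|A_\infty\|_2M_Bs_B\big)^2\ge10^7cLN^2 .
$$

**Stepsizes.** Theorem 4 of [1] inherits $\alpha\le1/(128cmL)$ from Lemma 20 there, and $\alpha\le1/(4L\tilde D_2^{1/2})$ from Theorem 1 there. These imply our condition, since $12\Lambda\le192N\le\tilde D_2^{1/2}$.

**Terms.** The first two terms of (4) appear in the bound of [1], the second with an extra factor $4$. By (5),

$$
10^4m\Lambda^2\alpha^2L^2(\sigma^2+R)\le\frac{m\alpha^2LI_1}c\,\sigma^2+\frac{\alpha LI_1\Delta}{c^2(K+1)}.
$$

These two terms appear there with factors $4$ and $8$, and all other terms there are nonnegative. Thus (4) implies the inequality of [1] with $10^4\Lambda^2G^2/(K+1)$ added.

**The initial term.** The inequality is false without some term of this kind. Take $n=2$, $d=1$, $A=B=J$, $\sigma=0$, $x^{(0)}=0$, $f_1(x)=x^2/2+x$ and $f_2(x)=-x$. Then $\Delta=0$, so the bound printed in [1] is zero. However, $\bar h^{(1)}=-\alpha/2$, so its left side is positive for $m=1$ and $K\ge1$. Both [2] and [4] include an initialization term.
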